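# Impure Simplicial Complexes: Restoring Axiom K Makes the Logic Undecidable for Three or More Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Impure simplicial complexes model distributed systems in which processes can crash. Their three-valued epistemic logic is axiomatized by $\mathsf{S5}^{\bowtie}$, a variant of $\mathsf{S5}$ in which the normality axiom **K** and modus ponens carry definability provisos. This logic is decidable, and so is the logic obtained by dropping both provisos. We show that, for three or more agents, dropping only the proviso on **K** yields an undecidable logic. That logic is complete for the simplicial models validating **K**, but it is not the logic of any class of complexes. The logic of the finite models validating **K** is not recursively enumerable, and no decidable set of formulae lies between the two logics. For at most two agents, dropping the proviso on **K** changes nothing.

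## 1. Introduction

This paper establishes a limit to the completeness theorem of Randrianomentsoa, van Ditmarsch, and Kuznets [RDK23]. Their system $\mathsf{S5}^{\bowtie}$ axiomatizes knowledge on impure simplicial complexes, where a formula about a crashed agent may be undefined. Two familiar principles fail in this semantics and are admitted only under provisos: modus ponens **MP** and the normality axiom

$$\mathbf K:\qquad K_e(\varphi\to\psi)\to(K_e\varphi\to K_e\psi).$$

Axiom **K** says that knowledge is closed under known implications. A modeler who wants both crashes and this closure property will consider the models that validate **K**, which we call *normal*, and the system $\mathsf{S5}^{\bowtie}+\mathbf K$. Apart from the locality of variables and one auxiliary axiom, this system is the textbook presentation of $\mathsf{S5}$ with a restricted modus ponens. We show that, from three agents on, it can simulate arbitrary computations.

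**Knowledge and crashes.** The logic of pure complexes, where nobody crashes, is $\mathsf{S5}$ with a locality axiom **L** [GLR21]. For impure complexes there is a two-valued semantics [GLR22] and the three-valued semantics used here [DK]. The failure of **K** and **MP** was observed in [DK]. Later work translated the three-valued semantics into a two-valued one [DKR23] and studied bisimulation [BDKR24]. Decidable modal logics over the same weak Kleene connectives, with additional connectives and a different semantics, appear in [BZ24]. To our knowledge, $\mathsf{S5}^{\bowtie}+\mathbf K$ has not been studied.

Counter machines are a standard source of undecidable modal logics [CZ97]. There the axioms are usually written to describe a machine. Here the only added axiom is **K**.

**An example of agreement in pairs.** Suppose that any two of the formulae $x,y,z$ are defined together in some situation that an agent considers possible, but all three never are. The agent may then know each of

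$$x\leftrightarrow y,\qquad y\leftrightarrow z,\qquad z\leftrightarrow\neg x.$$

Normality requires each possibility of one kind to have counterparts of the other two kinds that agree with it on shared formulae. Going once around the three kinds flips the value of $x$. This pattern of local agreement without global agreement is due to Specker [Spe60] and Vorob'ev [Vor62]; see also [AB11]. We replace the flip by a step of a machine, so that successive rounds act as a counter. Two such cycles, facing in opposite directions, provide two counters.

**Our results.** Let there be at least three agents, and let $\mathsf{Fin}$ be the set of formulae valid in all finite normal models.

1. Every set of formulae between $\mathsf{S5}^{\bowtie}+\mathbf K$ and $\mathsf{Fin}$ is undecidable, already at a fixed modal depth (Theorem 5.4).
2. $\mathsf{Fin}$ is not recursively enumerable. Hence no effective calculus is sound and complete for finite normal models (Corollary 5.5).
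3. $\mathsf{S5}^{\bowtie}+\mathbf K$ is sound and complete for normal models (Theorem 3.2), but it is not the logic of any class of complexes (Theorem 6.1).

The bound of three agents is sharp. Of the four ways to keep or drop the two provisos, the other three give decidable logics (Proposition 6.2).

**Outline.** Section 2 recalls the semantics and isolates the consequence of normality that we use. Section 3 presents the axiom system. Section 4 constructs normal models with three agents. Section 5 proves undecidability. Section 6 treats incompleteness and sharpness, and Section 7 concludes. Appendix A contains the proof of Proposition 6.2.

## 2. Impure Simplicial Models and Normality

Fix a finite set $A$ of agents and pairwise disjoint, countably infinite sets $P_e$ of local variables for $e\in A$. Formulae are given by

$$\varphi::=p_e\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid K_e\varphi\qquad(e\in A,\ p_e\in P_e).$$

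Other connectives are abbreviations. We write $\widehat K_e\varphi:=\neg K_e\neg\varphi$, $\top(\varphi):=\varphi\vee\neg\varphi$, and $\top_e:=\top(p_e)$.

**Definition 2.1 (Simplicial model).** A *complex* is a non-empty family of non-empty sets of vertices, called *faces*, that is closed under non-empty subsets. It comes with a coloring $\chi$ of vertices by agents that is injective on each face. A *model* adds a valuation, which gives each $e$-colored vertex a subset of $P_e$. A model is *finite* if it has finitely many vertices. Two faces are *$e$-adjacent* if they share an $e$-colored vertex.

**Definition 2.2 (Values [DK, RDK23]).** At a face $X$, each formula is true, false, or undefined.

- $p_e$ is defined iff $X$ has an $e$-colored vertex. Its value is then given by the valuation of that vertex.
- $\neg\varphi$ and $\varphi\wedge\psi$ are defined iff all their arguments are. They are then evaluated classically.
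- $K_e\varphi$ is defined iff $\varphi$ is defined at some face $e$-adjacent to $X$. It is false iff $\varphi$ is false at some such face.

A formula is *valid in a model* if it is false at no face. A model is *normal* if all instances of **K** are valid in it.

Let $\mathrm{top}(\varphi)$ be the set of agents $e$ such that $K_e$ or a variable of $e$ occurs in $\varphi$ outside the scope of all modalities. Then $\varphi$ is undefined at $X$ unless $\mathrm{top}(\varphi)\subseteq\chi(X)$. If this inclusion holds, the value depends only on the vertices of $X$ with colors in $\mathrm{top}(\varphi)$. We call $\varphi$ an *$e$-formula* if $\mathrm{top}(\varphi)=\{e\}$, and we evaluate such formulae at $e$-colored vertices.

A *route* is a word $w=e_0\dots e_k$ of agents in which consecutive letters differ. A vertex $v$ is a *$w$-successor* of $u$ if some walk along edges from $u$ to $v$ has color sequence $w$. For an $e_k$-formula $\psi$, put

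$$\langle w\rangle\psi:=\widehat K_{e_0}\cdots\widehat K_{e_{k-1}}\psi,\qquad [w]\psi:=K_{e_0}\cdots K_{e_{k-1}}\psi .$$

At an $e_0$-colored vertex, each of these formulae is defined iff $\psi$ is defined at some $w$-successor. The first is true iff $\psi$ is true at some $w$-successor. The second is false iff $\psi$ is false at some $w$-successor.

**Lemma 2.3 (Exchange).** *Let $u$ be a vertex of a normal model, $w$ a route ending in $e$, and $\alpha,\beta$ two $e$-formulae. Suppose that $\alpha$ is true at some $w$-successor of $u$ and that $\alpha\wedge\beta$ is defined at some $w$-successor of $u$. Then some $w$-successor of $u$ makes $\alpha$ true and $\beta$ defined.*

*Proof.* We use induction on $w$. One-letter routes are trivial. For $w=fw'$, put $\alpha':=\langle w'\rangle\alpha$ and $\beta':=\langle w'\rangle(\alpha\wedge\beta)$. Both are defined at a common neighbor of $u$. Hence the instance

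$$K_f(\top(\beta')\to\neg\alpha')\to(K_f\top(\beta')\to K_f\neg\alpha')$$

of **K** is defined at $u$, and so it is true there. Since $K_f\top(\beta')$ is true and $K_f\neg\alpha'$ is false at $u$, its antecedent is false. Thus some neighbor of $u$ makes $\alpha'$ true and $\beta'$ defined. Apply the induction hypothesis to that neighbor. ∎

**Remark 2.4.** View models as first-order structures with sorts for vertices and faces. Since faces have at most $|A|$ vertices, models form an elementary class. The conditions "$\varphi$ is true, false, or undefined at $X$" are first-order, effectively in $\varphi$. We may therefore use compactness, and every normal model has an $\omega$-saturated elementary extension, which is again normal.

## 3. Axiom System $\mathsf{S5}^{\bowtie}+\mathbf K$

Write $\varphi_1,\dots,\varphi_m\ltimes\psi$ if $\psi$ is defined at every face of every model at which all $\varphi_i$ are defined. The system $\mathsf{S5}^{\bowtie}$ consists of:

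- all propositional tautologies and the usual axioms **T**, **4**, and **5**;
- **L**: $K_ep_e\vee K_e\neg p_e$;
- $\mathbf{K\widehat K}$: $K_e(\varphi\to\psi)\to(K_e\varphi\to\widehat K_e\psi)$;
- $\mathbf K^{\bowtie}$: the instances of **K** for which $\psi,K_e\varphi\ltimes\varphi$;
- **N**: from $\varphi$ infer $K_e\varphi$;
- $\mathbf{MP}^{\bowtie}$: from $\varphi\to\psi$ and $\varphi$ infer $\psi$, provided $\psi\ltimes\varphi$.

**Theorem 3.1 ([RDK23]).** *A formula is derivable in $\mathsf{S5}^{\bowtie}$ iff it is valid in all models.*

The system $\mathsf{S5}^{\bowtie}+\mathbf K$ has all instances of **K** as axioms and keeps the same rules. We identify a system with its set of theorems.

**Theorem 3.2 (Soundness and completeness).** *A formula is derivable in $\mathsf{S5}^{\bowtie}+\mathbf K$ iff it is valid in all normal models. In particular, this logic is recursively enumerable.*

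*Proof.* Both rules preserve validity in any single model, which gives soundness.

For completeness we use products. Given faces $X$ and $Y$ of models $\mathcal C$ and $\mathcal D$, let $X\otimes Y$ be the set of pairs in $X\times Y$ whose components have the same color. The non-empty sets $X\otimes Y$ are the faces of a model, with valuation taken from the first component. By induction on $\psi$:

> $\psi$ is defined at $X\otimes Y$ iff it is defined at both $X$ and $Y$. It then has the same value as at $X$.

For $K_e\psi$, observe that the faces $e$-adjacent to $X\otimes Y$ are the $X'\otimes Y'$ with $X'$ $e$-adjacent to $X$ and $Y'$ $e$-adjacent to $Y$. If $\psi$ is false at such an $X'$ and defined at such a $Y'$, then it is false at $X'\otimes Y'$. The remaining implications and cases are immediate.

Suppose that $\varphi$ is not derivable. Let $\Gamma$ be the set of theorems $\gamma$ with $\varphi\ltimes\gamma$. Let $\Delta$ be the set of formulae $\delta$ for which $\varphi\ltimes\delta$ fails. We claim that some face $X$ of some model makes $\varphi$ false, all of $\Gamma$ true, and all of $\Delta$ undefined.

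By compactness, it suffices to treat $\gamma_1,\dots,\gamma_m\in\Gamma$ and $\delta_1,\dots,\delta_n\in\Delta$. The formula $\gamma_1\to(\dots\to(\gamma_m\to\varphi))$ is false somewhere, since otherwise Theorem 3.1 and $m$ applications of $\mathbf{MP}^{\bowtie}$ would derive $\varphi$. Take a face where it is false. For each $j$, multiply by a face where $\varphi$ is defined and $\delta_j$ is not. The product is as required.

Restrict the model to the connected component of $X$. Suppose that an instance $\kappa$ of **K** is false at a face of this component. Then some formula $K_{e_1}\cdots K_{e_k}\kappa$ is false at $X$. This formula is a theorem, and it is not in $\Delta$ because it is defined at $X$. So it belongs to $\Gamma$, a contradiction. The component is therefore a normal countermodel to $\varphi$.

Recursive enumerability follows from Remark 2.4. ∎

## 4. Normal Models from Labeled Graphs

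Normality involves infinitely many formulae. We first give a combinatorial sufficient condition for it.

**Definition 4.1 (Coherent model).** A model whose faces have at most two vertices is *coherent* if its vertices can be given *sorts* and a reflexive, symmetric relation $Z$ such that:

- **(C1)** Vertices of the same sort have the same color and the same set of sorts of neighbors.
- **(C2)** $Z$-related vertices have the same color and valuation.
- **(C3)** Let $uZu'$, and let $v$ and $v''$ be neighbors of $u$ and $u'$, respectively, of the same color. Then $u'$ has a neighbor $v'$ of the sort of $v''$ with $vZv'$.

Note that $Z$ need not be transitive.

**Lemma 4.2.** *Coherent models are normal.*

*Proof.* By (C1) and induction on formulae, faces with the same set of sorts define the same formulae. Call two faces *related* if they have the same colors and their equally colored vertices are $Z$-related. Consider two properties of a formula $\psi$.

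1. If $\psi$ is defined at two related faces, then it has the same value at both.
2. If $uZu'$ and $\psi$ is false at a face $Y\ni u$ and defined at a face $Y''\ni u'$, then $\psi$ is false at some face $Y'\ni u'$ with the same sorts as $Y''$.

Property (1) implies (2). If $\chi(Y)=\chi(Y'')$, then (C3) supplies a face $Y'\ni u'$ that is related to $Y$ and has the sorts of $Y''$. Otherwise $Y$ and $Y''$ share only the color of $u$. Then $\psi$ is a $\chi(u)$-formula, so it is false at $u'$ by (1), and $Y'=Y''$ works.

Now (1) follows by induction. Variables are covered by (C2), the boolean cases are immediate, and (2) for $\psi$ gives (1) for $K_e\psi$.

Finally, let $K_e(\varphi\to\psi)$ be defined and $K_e\psi$ false at $u$. Apply (2) with $u'=u$ and a face $Y''\ni u$ that defines $\varphi\to\psi$. We obtain $Y'\ni u$ where $\psi$ is false and $\varphi$ is defined. Either $\varphi$ or $\varphi\to\psi$ is false at $Y'$, so the instance of **K** is not false at $u$. ∎

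For the rest of this section and in Section 5, fix three distinct agents $a,b,c$. Let $Q$ be a finite set with $0\notin Q$, put $Q_0:=Q\cup\{0\}$, and choose distinct variables $q_c\in P_c$ for $q\in Q$.

**Definition 4.3 (Coherent graph).** A *labeled graph* is a directed graph in which each node $u$ has a label $\mathrm{lab}(u)\in 2^Q\cup\{*\}$. It is *coherent* if its nodes can be given sorts and a reflexive, symmetric relation $\sim$ such that:

- **(G1)** Nodes of the same sort have the same set of sorts of out-neighbors, and likewise of in-neighbors. Either both or neither of them are labeled $*$.
- **(G2)** If $u\sim u'$, then their labels are equal or one of them is $*$.
- **(G3)** Let $u\sim u'$, and let $v$ and $v''$ be out-neighbors of $u$ and $u'$, respectively. Then $u'$ has an out-neighbor $v'\sim v$ of the sort of $v''$. The same holds for in-neighbors.

The label $*$ will stand for "undefined". To turn graphs into models, we need a gadget for each $S\subseteq Q$ that displays $S$, and one further gadget that is compatible with all of them.

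**The gadget $G_S$.** Its vertices lie on seven levels:

| level | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| color | $a$ | $b$ | $c$ | $a$ | $b$ | $c$ | $a$ |
| vertices | $s$ | $b_i$ | $c_i$ | $m_{\sigma\tau}$ | $b'_j$ | $c'_j$ | $t$ |

Here $i,\sigma\in\{0,1\}$ and $j,\tau\in Q_0$, except that **$m_{1q}$ is omitted for $q\in Q\setminus S$**. The edges are

- $sb_i$, $b_ic_i$, $b'_jc'_j$, and $c'_jt$;
- $c_im_{\sigma\tau}$ whenever $\sigma\in\{0,i\}$;
- $m_{\sigma\tau}b'_j$ whenever $\tau\in\{0,j\}$.

Variable $p_b$ is true at $b_1$, and $q_c$ is true at $c'_q$. All other values of variables are false. Every vertex has a neighbor on each adjacent level. The *position* of a vertex of $G_S$ is its level.

**The gadget $G_*$.** Replace the vertices $m_{\sigma\tau}$ by vertices $m^-_\sigma$ and $m^+_\tau$ on level 3 and single vertices $o_4,o_3,o_2$ on levels $4,3,2$. They are colored according to their levels, and no variable is true at them. The new edges are

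$$c_im^-_\sigma\ \ (\sigma\in\{0,i\}),\qquad m^-_\sigma o_4,\quad o_4o_3,\quad o_3o_2,\quad o_2m^+_\tau,\qquad m^+_\tau b'_j\ \ (\tau\in\{0,j\}).$$

The positions of $G_*$ form the path

$$0,\ 1,\ 2,\ 3^-,\ 4^\circ,\ 3^\circ,\ 2^\circ,\ 3^+,\ 4,\ 5,\ 6,$$

where $3^\pm$ holds the vertices $m^\pm$ and $h^\circ$ holds $o_h$. In both gadgets, every edge joins consecutive levels.

Let $U\in\{S,*\}$, let $g\in G_S$, and let $n$ be a position of $G_U$ on the level of $g$. Define $g[n]\in G_U$ by

$$m_{\sigma\tau}[3^-]=m^-_\sigma,\qquad m_{\sigma\tau}[3^+]=m^+_\tau,\qquad g[h^\circ]=o_h,$$

and by $g[n]=g$ in all other cases.

**Lemma 4.4 (Hiding).** *Let $S\subseteq Q$ and $U\in\{S,*\}$. Every vertex of $G_U$ at position $n$ has the form $g[n]$ with $g\in G_S$. For adjacent positions $n,n'$, the neighbors of $g[n]$ at position $n'$ are exactly the vertices $g'[n']$, where $g'$ is a neighbor of $g$ on the level of $n'$.*

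*Proof.* This is trivial for $U=S$. For $U=*$, we use that all $m_{\sigma0}$ and all $m_{0\tau}$ are present, whatever $S$ is. This gives the first claim. It also gives the second for the pairs of positions $\{2,3^-\}$ and $\{3^+,4\}$, where the edge conditions depend only on $\sigma$ and only on $\tau$, respectively.

If $n'=h^\circ$, it suffices that $g$ has a neighbor on level $h$. For $(n,n')=(4^\circ,3^-)$, every $b'_j$ is adjacent to $m_{00}$ and $m_{10}$. For $(n,n')=(2^\circ,3^+)$, every $c_i$ is adjacent to every $m_{0\tau}$. The other edges are unchanged. ∎

Given a labeled graph $\mathcal G$, obtain the model $\mathcal C_{\mathcal G}$ by replacing each arc $u\to v$ with a fresh copy of $G_{\mathrm{lab}(u)}$, identifying $s$ with $u$ and $t$ with $v$. Its faces are its vertices and edges. The nodes of $\mathcal G$ become $a$-colored vertices.

Let $\pi:=abcabacabca$. For $k>0$, let $\pi^k$ be the route that traverses $\pi$ exactly $k$ times, and let $\pi^{-k}$ be its reverse. We abbreviate $\langle\pi^k\rangle$ and $[\pi^k]$ to $\langle k\rangle$ and $[k]$. Put

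$$\mathsf{rd}_q:=\widehat K_a\widehat K_b\widehat K_c\,(K_aK_c\,p_b\wedge K_aK_b\,q_c).$$

**Lemma 4.5 (Reading).** *Let $u$ be a node of $\mathcal G$. In $\mathcal C_{\mathcal G}$:*

1. *The $\pi$-successors of $u$ are its out-neighbors in $\mathcal G$, and its $\pi^{-1}$-successors are its in-neighbors.*
2. *$\mathsf{rd}_q$ is defined at $u$ iff $u$ has an out-neighbor and $\mathrm{lab}(u)\ne *$. It is then true iff $q\in\mathrm{lab}(u)$.*

*Proof.* (1) Inside a gadget, the next color determines the next level. A $\pi$-walk from $u$ enters an outgoing gadget and visits levels $0,1,2,3,4,3,2,3,4,5,6$, so it ends at the other end of that gadget. Both kinds of gadget contain such a walk. The argument for $\pi^{-1}$ is the same, read backwards.

(2) In $G_S$, the route $abca$ from $s$ reaches exactly the vertices $m_{\sigma\tau}$. There both conjuncts are defined, $K_aK_cp_b$ is true iff $\sigma=1$, and $K_aK_bq_c$ is true iff $\tau=q$. In $G_*$, the route reaches only the vertices $m^-_\sigma$. Their sole $b$-neighbor $o_4$ has no $c$-neighbor, so $K_aK_bq_c$ is undefined there. ∎

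**Lemma 4.6.** *If $\mathcal G$ is coherent, then $\mathcal C_{\mathcal G}$ is normal.*

*Proof.* We verify Definition 4.1. Nodes keep their sorts. An inner vertex of the gadget for $u\to v$ gets as its sort the triple consisting of the sort of $u$, the sort of $v$, and its position. By Lemma 4.4, it has neighbors at both adjacent positions. Hence (G1) gives (C1).

Let $Z$ consist of $\sim$ and the following pairs. Take arcs $u\to v$ and $u'\to v'$ with $u\sim u'$ and $v\sim v'$. Take any $S\subseteq Q$ with $\mathrm{lab}(u),\mathrm{lab}(u')\in\{S,*\}$; one exists by (G2). For each $g\in G_S$ and all positions $n,n'$ on its level, relate $g[n]$ in the first gadget to $g[n']$ in the second.

On nodes, this adds nothing to $\sim$. The relation $Z$ is symmetric, is reflexive by Lemma 4.4, and satisfies (C2).

For (C3), first consider related inner vertices $g[n]$ and $g[n']$. Their equally colored neighbors occupy positions $n_1$ and $n_1'$ on the same level. By Lemma 4.4, the first neighbor is $g_1[n_1]$ for a neighbor $g_1$ of $g$. Then $g_1[n_1']$ is the required neighbor of $g[n']$.

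Next consider nodes $u\sim u'$ with $b$-colored neighbors. The first neighbor is some $b_i$ in the gadget for an arc $u\to v$. The second lies at position 1 of the gadget for an arc $u'\to v''$. Choose $v'$ by (G3), and take $b_i$ in the gadget for $u'\to v'$. For $c$-colored neighbors, use incoming arcs and the vertices $c'_j$ in the same way.

Lemma 4.2 now applies. ∎

## 5. Undecidability via Two-Counter Machines

A *machine* has finitely many states, including $q_0$, $\mathsf{acc}$, and $\mathsf{rej}$, and two counters $d\in\{1,2\}$. It has two kinds of rules.

- An *up rule* $(q,d,m,q')$, with $m\in\{\mathsf{zero}_d,\mathsf{pos}_d\}$, applies in state $q$ if counter $d$ is zero or positive, as specified by $m$. It increments that counter and moves to $q'$.
- A *down rule* $(q,d,q')$ applies in state $q$. It decrements counter $d$ and moves to $q'$.

At most one rule applies to each configuration, and none applies in $\mathsf{acc}$ or $\mathsf{rej}$. The run starts at $(q_0,0,0)$ and never attempts to decrement zero.

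Every deterministic two-counter machine can be put in this form effectively: a zero test becomes a pair of up rules, each followed by a down rule. Two-counter machines simulate Turing machines effectively [Min67]. Hence **no decidable set contains all accepting machines and no rejecting machine**.

Fix a machine $M$. Let $Q$ consist of its states and the four *markers* $\mathsf{zero}_d,\mathsf{pos}_d$. We also count

$$(\mathsf{zero}_d,d,\mathsf{zero}_d,\mathsf{pos}_d)\qquad\text{and}\qquad(\mathsf{pos}_d,d,\mathsf{pos}_d,\mathsf{pos}_d)$$

as up rules. They do not affect the run.

We use four *layers* $x,y,z^1,z^2$, read by the $a$-formulae

$$x_q:=\mathsf{rd}_q,\qquad y_q:=\langle1\rangle\mathsf{rd}_q,\qquad z^1_q:=\langle2\rangle\mathsf{rd}_q,\qquad z^2_q:=\langle3\rangle\mathsf{rd}_q .$$

Their definability does not depend on $q$. An omitted subscript stands for $q_0$.

Put $k_1:=1$, $k_2:=-4$, and $\bar d:=3-d$. In any model, a *$d$-wire* is a triple $(v,h,u)$ in which $h$ is a $\pi^{k_d}$-successor of $v$ and $u$ is a $\pi^{-k_{\bar d}}$-successor of $h$. We call $h$ its *hub*. The reversed triple $(u,h,v)$ is a $\bar d$-wire. Define

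$$W_d(\xi,\theta):=\langle k_d\rangle\bigl(\xi\wedge\langle-k_{\bar d}\rangle\theta\bigr).$$

This formula is defined at $v$ iff some $d$-wire $(v,h,u)$ has $\xi$ defined at $h$ and $\theta$ defined at $u$. The same holds with "true" in place of "defined". The two ends of a wire will represent the counter values, and its hub will carry the state.

**Definition 5.1 (Machine formula).** For $d=1,2$, let $\Gamma_d$ consist of the following formulae:

- **(A1)** $[k_d](\lambda_q\to\mu_q)$ for $q\in Q$ and $(\lambda,\mu)\in\{(x,y),(y,x),(x,z^d),(z^d,x)\}$;
- **(A2)** $\langle k_d\rangle y_m\to[k_d](y_q\to z^d_{q'})$ for each up rule $(q,d,m,q')$;
- **(A3)** $[k_d](z^d_q\to y_{q'})$ for each down rule $(q,d,q')$;
- **(A4)** $[k_d]\neg x_{\mathsf{acc}}$.

Put

$$\rho_d:=\top\bigl(W_{\bar d}(y\wedge z^d,\top_a)\bigr)\wedge\top\bigl(W_{\bar d}(z^d\wedge x,\top_a)\bigr)\wedge\bigwedge_{\gamma\in\Gamma_d}[k_{\bar d}][-k_d]\gamma,$$

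$$\varphi_M:=x_{q_0}\wedge y_{q_0}\wedge x_{\mathsf{zero}_1}\wedge x_{\mathsf{zero}_2}\wedge\langle-k_2\rangle\rho_1\wedge\langle-k_1\rangle\rho_2 .$$

The formula $\varphi_M$ mentions only $a,b,c$. Since $\pi$ has ten steps and $\mathsf{rd}_q$ has modal depth five, $\varphi_M$ has modal depth at most $135$.

**Lemma 5.2 (Normality forces the run).** *If $M$ accepts, then $\neg\varphi_M$ is valid in all normal models.*

*Proof.* Suppose that $\varphi_M$ is true at a vertex $h$ of a normal model. By Remark 2.4, we may assume that the model is $\omega$-saturated. Choose a $1$-wire $(r_1,h,r_2)$ such that $\rho_d$ is true at $r_{\bar d}$ for both $d$. Let $R_d$ be the set of vertices with a $d$-wire to $r_{\bar d}$. Then $r_d\in R_d$, and **no member of $\Gamma_d$ is false at a vertex of $R_d$**.

*Step 1: two languages.* Let $L_1,L_2$ be the least sets of formulae that contain $\top_a$, are closed under $\neg$ and $\wedge$, and satisfy $W_d(x_q,\theta)\in L_d$ for all $q\in Q$ and $\theta\in L_{\bar d}$. Put $\delta_d:=W_d(x,\top_a)$.

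Wherever $\delta_d$ is defined, all of $L_d$ is defined. This follows by simultaneous induction on formulae. Indeed, a $d$-wire whose hub defines $x$ shows, when reversed, that $\delta_{\bar d}$ is defined at its other end.

*Step 2: two chains.* Fix $d$, and let $\lambda^0,\lambda^1,\dots$ be the periodic sequence $x,y,z^d,x,y,z^d,\dots$. Put

$$\varepsilon_n:=W_d(\lambda^n\wedge\lambda^{n+1},\delta_{\bar d}),\qquad \Sigma_n:=\{W_d(\lambda^n_q,\theta)\mid q\in Q,\ \theta\in L_{\bar d}\}.$$

By Step 1, all of $\Sigma_n\cup\Sigma_{n+1}$ is defined wherever $\varepsilon_n$ is. The wire through $h$ shows that $\delta_{\bar d}$ is defined at $r_{\bar d}$ and that $\varepsilon_0$ is defined at $r_d$. By the first two conjuncts of $\rho_d$, each of $\varepsilon_1$ and $\varepsilon_2$ is defined at some vertex of $R_d$.

We construct $v_0=r_d,v_1,v_2,\ldots\in R_d$ such that

$$\varepsilon_n\text{ is defined at }v_n,\qquad v_n\text{ and }v_{n+1}\text{ give the same values to }\Sigma_{n+1}.\tag{1}$$

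Given $v_n$, let $\alpha$ be any finite conjunction of members of $\Sigma_{n+1}$ and their negations that is true at $v_n$. Some vertex of $R_d$ defines $\varepsilon_{n+1}$, and hence also $\alpha$. The set $R_d$ consists of the successors of $r_{\bar d}$ along one route. By Lemma 2.3, some vertex of $R_d$ therefore makes $\alpha$ true and $\varepsilon_{n+1}$ defined. By saturation, a single vertex does so for all such $\alpha$. Take it as $v_{n+1}$.

*Step 3: changing layers.* Let $\{\lambda,\mu\}=\{\lambda^n,\lambda^{n+1}\}$ and $\theta\in L_{\bar d}$. We claim:

> If $W_d(\lambda_q,\theta)$ is true at $v_n$ and $[k_d](\lambda_q\to\mu_{q'})$ is not false there, then $W_d(\mu_{q'},\theta)$ is true at $v_n$.

Apply Lemma 2.3 to the route $\pi^{k_d}$ with $\alpha=\lambda_q\wedge\langle-k_{\bar d}\rangle\theta$ and $\beta=\mu_{q'}$. Its definability hypothesis holds because $\varepsilon_n$ is defined at $v_n$. At the resulting hub, $\alpha$ is true and $\lambda_q\to\mu_{q'}$ is defined, hence true. This proves the claim.

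*Step 4: moving along a chain.* Write $u^d_i:=v_{3i}$. For every $\theta\in L_{\bar d}$:

- **(Up)** Let $(q,d,m,q')$ be an up rule. If $W_d(x_m,\top_a)$ and $W_d(x_q,\theta)$ are true at $u^d_i$, then $W_d(x_{q'},\theta)$ is true at $u^d_{i+1}$.
- **(Down)** Let $(q,d,q')$ be a down rule. If $W_d(x_q,\theta)$ is true at $u^d_{i+1}$, then $W_d(x_{q'},\theta)$ is true at $u^d_i$.

For (Up), Step 3 and (A1) make $W_d(y_m,\top_a)$ and $W_d(y_q,\theta)$ true at $v_{3i}$. By (1), they are true at $v_{3i+1}$. There (A2) is defined and has a true antecedent, so its consequent is true. Step 3 gives $W_d(z^d_{q'},\theta)$ at $v_{3i+1}$, and (1) transfers it to $v_{3i+2}$. Step 3 and (A1) give $W_d(x_{q'},\theta)$ at $v_{3i+2}$, and (1) transfers it to $v_{3i+3}$.

For (Down), traverse the same vertices in reverse. Change $x_q$ to $z^d_q$ at $v_{3i+2}$ by (A1). Change $z^d_q$ to $y_{q'}$ at $v_{3i+1}$ by (A3). Change $y_{q'}$ to $x_{q'}$ at $v_{3i}$ by (A1).

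The wire through $h$ makes $W_d(x_{\mathsf{zero}_d},\top_a)$ true at $u^d_0$. By (Up) for the two marker rules, $W_d(x_{\mathsf{pos}_d},\top_a)$ is true at $u^d_i$ for every $i>0$.

*Step 5: switching chains.* Call a configuration $(q,i_1,i_2)$ *$d$-visible* if $W_d(x_q,\theta)$ is true at $u^d_{i_d}$ for every $\theta\in L_{\bar d}$ that is true at $u^{\bar d}_{i_{\bar d}}$. We claim that a $d$-visible configuration is also $\bar d$-visible.

Otherwise, there is $\theta\in L_d$ that is true at $u^d_{i_d}$ while $W_{\bar d}(x_q,\theta)$ is not true at $u^{\bar d}_{i_{\bar d}}$. By (1), $\delta_{\bar d}$ is defined at the latter vertex, and hence so is all of $L_{\bar d}$. Thus $\theta':=\neg W_{\bar d}(x_q,\theta)$ is true there. By $d$-visibility, some $d$-wire $(u^d_{i_d},h',u')$ has $x_q$ true at $h'$ and $\theta'$ true at $u'$. The reversed wire makes $W_{\bar d}(x_q,\theta)$ true at $u'$, a contradiction.

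*Step 6: the run.* The initial configuration is $1$-visible and $2$-visible because of the wire through $h$. By Step 4, a machine step on counter $d$ preserves $d$-visibility. By Step 5, every configuration of the run is therefore visible in both senses. For the accepting configuration, $W_1(x_{\mathsf{acc}},\top_a)$ is true at a vertex of $R_1$. Then (A4) is false at that vertex, a contradiction. ∎

**Lemma 5.3 (Models for non-accepting runs).** *If $M$ does not accept, then $\varphi_M$ is true at a vertex of a normal model. If $M$ rejects, this model can be chosen finite.*

*Proof.* If $M$ rejects, let $N$ be an integer exceeding all counter values of the run. Otherwise let $N=\infty$. Let $I$ be the set of integers $i$ with $-1\le i\le N$. Let $E\subseteq I^2$ consist of the pairs $(i,i+1)$, the pair $(-1,-1)$, and, for finite $N$, the pair $(N,N)$. Every element of $I$ has an $E$-successor and an $E$-predecessor.

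For $i_1,i_2\in I$, let $V(i_1,i_2)\subseteq Q$ consist of:

- the states $q$ such that $(q,i_1,i_2)$ occurs in the run;
- $\mathsf{zero}_d$ if $i_d=0$, and $\mathsf{pos}_d$ if $i_d>0$, for $d=1,2$.

For $(i,i')\in E$ and $j\in I$, we have:

- **(V1)** Let $(q,1,m,q')$ be an up rule. If $q\in V(i,j)$ and $m\in V(i,j')$ for some $j'$, then $q'\in V(i',j)$.
- **(V2)** Let $(q,1,q')$ be a down rule. If $q\in V(i',j)$, then $q'\in V(i,j)$.

In (V1), if $q$ is a state, then $0\le i<N$, so $i'=i+1$ and the run takes this step. If $q$ is a marker, then $i\ge0$, so $i'>0$. In (V2), we have $1\le i'<N$, so $i=i'-1$ and the run takes this step. The symmetric statements hold for counter 2.

*The graph.* The *ends on side $d$* are the following partial maps from layers to $I$. The two sides are kept disjoint.

| type | map | parameters |
|---|---|---|
| 0 | $x\mapsto i,\quad y\mapsto i,\quad z^{\bar d}\mapsto i$ | $i\in I$ |
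| 1 | $y\mapsto i,\quad z^d\mapsto i'$ | $(i,i')\in E$ |
| 2 | $z^d\mapsto i,\quad x\mapsto i$ | $i\in I$ |

The ends are nodes of $\mathcal G$ and are labeled $*$. For every end $f$ on side 1 and every end $g$ on side 2, add a path

$$f\to(f,g,x)\to(f,g,y)\to(f,g,z^1)\to(f,g,z^2)\to g.$$

Label $(f,g,\lambda)$ by $V(f(\lambda),g(\lambda))$ if both $f$ and $g$ are defined on $\lambda$, and by $*$ otherwise.

*Coherence.* The sort of an end is its side together with its type. The sort of $(f,g,\lambda)$ consists of $\lambda$ and the types of $f$ and $g$. This gives (G1).

Relate two ends by $\sim$ if they lie on the same side and agree on their common domain. Put $(f,g,\lambda)\sim(f',g',\lambda)$ if $f\sim f'$ and $g\sim g'$. This gives (G2).

On each side, the domains of two different types share exactly one layer. Because $E$ has successors and predecessors, each type takes every value in $I$ on each of its layers. Hence every end is related to an end of every type on its side. This gives (G3) at ends. For example, given $f\sim f'$ and out-neighbors $(f,g,x)$ and $(f',g'',x)$, choose $g'\sim g$ of the type of $g''$ and take $(f',g',x)$. At inner nodes, (G3) is immediate, since their in-neighbors and out-neighbors are unique.

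By Lemma 4.6, $\mathcal C_{\mathcal G}$ is normal. It is finite if $N$ is.

*Truth of $\varphi_M$.* By Lemma 4.5, the $d$-wires from an end on side $d$ are given by the displayed paths, with hubs $(f,g,x)$. At such a hub, $\lambda_q$ is defined iff both $f$ and $g$ are defined on $\lambda$. It is then true iff $q\in V(f(\lambda),g(\lambda))$.

We check $\Gamma_1$ at the ends on side 1. The check for $\Gamma_2$ is symmetric.

- Layers $x$ and $y$ are defined together exactly when $(f,g)$ has types $(0,0)$. Layers $x$ and $z^1$ are defined together exactly for types $(2,0)$. In both cases the two labels coincide. Hence (A1) is never false.
- Layers $y$ and $z^1$ are defined together exactly for types $(1,0)$. Their labels are then $V(i,j)$ and $V(i',j)$ with $(i,i')\in E$. If $\langle k_1\rangle y_m$ is true at this $f$, then $m\in V(i,j')$ for some $j'$. By (V1) and (V2), neither (A2) nor (A3) is ever false.
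- No label contains $\mathsf{acc}$, so (A4) is never false.

Each member of $\Gamma_d$ is thus defined at some end on side $d$ and false at none. Every two opposite ends are joined by a wire. Consequently, $\rho_d$ is true at every end of type 0 on side $\bar d$. It follows that $\varphi_M$ is true at the hub between the two ends of type 0 with parameter $i=0$. ∎

**Theorem 5.4 (Undecidability).** *Let $|A|\ge3$. Every set $\Lambda$ of formulae with*

$$\mathsf{S5}^{\bowtie}+\mathbf K\ \subseteq\ \Lambda\ \subseteq\ \mathsf{Fin}$$

*is undecidable. This remains so when inputs are restricted to three agents and modal depth at most $135$.*

*Proof.* If $M$ accepts, then $\neg\varphi_M\in\Lambda$ by Lemma 5.2 and Theorem 3.2. If $M$ rejects, then $\neg\varphi_M\notin\Lambda$ by Lemma 5.3. Since $\varphi_M$ is computable from $M$, a decision procedure would separate the accepting machines from the rejecting ones. ∎

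**Corollary 5.5 (Finite normal models cannot be axiomatized).** *For $|A|\ge3$, the set $\mathsf{Fin}$ is not recursively enumerable. In particular, $\mathsf{S5}^{\bowtie}+\mathbf K$ lacks the finite model property.*

*Proof.* By Theorem 5.4, it suffices to enumerate the complement of $\mathsf{Fin}$. In a finite normal countermodel to $\varphi$, make every variable not occurring in $\varphi$ false at all vertices of its owner. This has the same effect as substituting $p_e\wedge\neg p_e$ for each such variable $p_e$. It therefore preserves normality.

The resulting models have finite descriptions, and normality is decidable for finite models so described. Indeed, start with the three-valued tables of the variables and close under $\neg$, $\wedge$, and all $K_e$. There are only finitely many tables, and **K** can be checked on each pair of them. Thus we can search through the finite normal countermodels.

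Finally, $\mathsf{S5}^{\bowtie}+\mathbf K$ is recursively enumerable by Theorem 3.2, so it differs from $\mathsf{Fin}$. ∎

## 6. Reflections on Normality

Theorem 3.1 describes the logic of a class of *complexes*: its theorems are the formulae valid on those complexes under every valuation. Theorem 3.2 instead restricts the valuations as well. This difference cannot be removed.

**Theorem 6.1 (Incompleteness for complexes).** *For $|A|\ge3$, the logic $\mathsf{S5}^{\bowtie}+\mathbf K$ is not the logic of any class of complexes.*

*Proof.* Take $Q=\{q\}$, and put $x:=\mathsf{rd}_q$, $y:=\langle1\rangle\mathsf{rd}_q$, and $z:=\langle2\rangle\mathsf{rd}_q$. The example from the introduction becomes

$$\zeta:=[1](x\leftrightarrow y)\wedge[1](y\leftrightarrow z)\wedge[1](z\leftrightarrow\neg x).$$

There are six boolean assignments $f$ to two of $x,y,z$ that satisfy the corresponding equivalence. For each, attach to a common root $r$ a path

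$$r\to(f,x)\to(f,y)\to(f,z)\to(f,\mathsf{end}).$$

Label $(f,\lambda)$ by $\{q\}$ if $f$ makes $\lambda$ true, and by $\varnothing$ if $f$ makes it false. Label all other nodes $*$. Give $r$ its own sort, and give $(f,\lambda)$ the sort $(\operatorname{dom}f,\lambda)$. Put $r\sim r$, and put $(f,\lambda)\sim(f',\lambda)$ if $f$ and $f'$ agree on their common domain.

Each $f$ agrees with some assignment on each of the three domains, so this graph is coherent. By Lemmas 4.5 and 4.6, $\zeta$ is true at $r$ in a normal model. Hence $\neg\zeta$ is not a theorem.

Now consider a complex that is normal under every valuation. Let $v,v'$ be $e$-colored neighbors of the same vertex. Make $p_e$ true only at $v'$ and apply Lemma 2.3 with $\alpha=p_e$. It shows that every formula defined at $v$ is defined at $v'$. This conclusion does not depend on the valuation.

More generally, suppose that $u$ and $u'$ define the same formulae and have $e$-colored neighbors $v$ and $v'$, respectively. If $\psi$ is defined at $v$, then $K_{\chi(u)}\psi$ is defined at $u$ and hence at $u'$. So $\psi$ is defined at some $e$-colored neighbor of $u'$, and therefore at $v'$. By induction, all $\pi$-successors of a vertex define the same formulae.

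If $\zeta$ were true at a vertex of this complex, all three equivalences would be defined, and hence true, at a single $\pi$-successor. That is impossible. Thus every class of complexes that validates **K** also validates the non-theorem $\neg\zeta$. ∎

The next proposition shows that undecidability requires both the third agent and the retained proviso on modus ponens.

**Proposition 6.2 (Sharpness).**

1. *For every finite $A$, adding unrestricted **MP** to $\mathsf{S5}^{\bowtie}$, with or without **K**, yields the decidable logic $\mathsf{S5}+\mathbf L$.*
2. *For every finite $A$, the logic $\mathsf{S5}^{\bowtie}$ is decidable.*
3. *For $|A|\le2$, every model is normal. Hence $\mathsf{S5}^{\bowtie}+\mathbf K=\mathsf{S5}^{\bowtie}$.*

*Proof.* See Appendix A. ∎

## 7. Conclusions and Future Work

For three or more agents, restoring **K** places an undecidable logic between the decidable logics of impure and of pure complexes. Completeness survives for arbitrary normal models. It fails for every class of complexes, and for finite normal models no effective calculus can recover it.

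We have not tried to minimize the modal depth at which undecidability begins. We also leave open the axiomatization of the complexes that are normal under every valuation. By Theorem 6.1, for three or more agents their logic properly extends $\mathsf{S5}^{\bowtie}+\mathbf K$.

## References

- **[AB11]** S. Abramsky and A. Brandenburger. The sheaf-theoretic structure of non-locality and contextuality. *New Journal of Physics* 13, 2011.
- **[BDKR24]** M. Bílková, H. van Ditmarsch, R. Kuznets, and R. Randrianomentsoa. Bisimulation for impure simplicial complexes. arXiv:2406.16785, 2024.
- **[BZ24]** S. Bonzio and N. Zamperlin. Modal weak Kleene logics: axiomatizations and relational semantics. arXiv:2403.01274, 2024.
- **[CZ97]** A. Chagrov and M. Zakharyaschev. *Modal Logic*. Oxford University Press, 1997.
- **[DK]** H. van Ditmarsch and R. Kuznets. Wanted dead or alive: epistemic logic for impure simplicial complexes. arXiv:2103.03032.
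- **[DKR23]** H. van Ditmarsch, R. Kuznets, and R. Randrianomentsoa. On two- and three-valued semantics for impure simplicial complexes. arXiv:2310.00989, 2023.
- **[GLR21]** É. Goubault, J. Ledent, and S. Rajsbaum. A simplicial complex model for dynamic epistemic logic to study distributed task computability. *Information and Computation* 278, 2021.
- **[GLR22]** É. Goubault, J. Ledent, and S. Rajsbaum. A simplicial model for $KB4_n$: epistemic logic with agents that may die. *STACS*, 2022.
- **[HM92]** J. Halpern and Y. Moses. A guide to completeness and complexity for modal logics of knowledge and belief. *Artificial Intelligence* 54, 1992.
- **[Min67]** M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- **[RDK23]** R. Randrianomentsoa, H. van Ditmarsch, and R. Kuznets. Impure simplicial complexes: complete axiomatization. *Logical Methods in Computer Science* 19(4:3), 2023.
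- **[Spe60]** E. Specker. Die Logik nicht gleichzeitig entscheidbarer Aussagen. *Dialectica* 14, 1960.
- **[Vor62]** N. N. Vorob'ev. Consistent families of measures and their extensions. *Theory of Probability and Its Applications* 7, 1962.

## Appendix A. Additional Proofs

*Proof of Proposition 6.2.*

(1) All axioms of $\mathsf{S5}^{\bowtie}+\mathbf K$ are theorems of $\mathsf{S5}+\mathbf L$. Conversely, it suffices to derive each instance $\kappa$ of **K** in $\mathsf{S5}^{\bowtie}$ with unrestricted **MP**. Put

$$\theta:=\bigl(K_e(\varphi\to\psi)\wedge K_e\varphi\bigr)\to\psi.$$

The formula $\top(\varphi)\to\theta$ is valid, because a known formula is true at the current face whenever it is defined there. The formula $K_e\theta\to\kappa$ is also valid: if $\kappa$ is false at a face, then $\theta$ is false at an $e$-adjacent face. Both formulae are derivable by Theorem 3.1. Now **MP** gives $\theta$, rule **N** gives $K_e\theta$, and **MP** gives $\kappa$.

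For decidability, replace every variable $p_e$ by $K_ep_e$. This turns **L** into a theorem of $\mathsf{S5}$, and $\mathsf{S5}+\mathbf L$ proves $p_e\leftrightarrow K_ep_e$. It therefore reduces $\mathsf{S5}+\mathbf L$ to multi-agent $\mathsf{S5}$, which is decidable [HM92].

(2) We adapt the idea of the translation in [DKR23]. Given a formula, choose for each agent a variable $l_e\in P_e$ not occurring in it. Define

$$D(p_e)=l_e,\quad D(\neg\psi)=D\psi,\quad D(\psi\wedge\theta)=D\psi\wedge D\theta,\quad D(K_e\psi)=l_e\wedge\widehat K_eD\psi .$$

Let $T$ fix variables, commute with $\neg$ and $\wedge$, and satisfy $T(K_e\psi)=K_e(D\psi\to T\psi)$.

Take a pure model, that is, one whose maximal faces contain all agents. Delete each $e$-colored vertex at which $l_e$ is false. Let $X$ be what remains of a maximal face $F$. By induction, $D\varphi$ is true at $F$ iff $X\ne\varnothing$ and $\varphi$ is defined at $X$. In that case, $\varphi$ is true at $X$ iff $T\varphi$ is true at $F$. The modal step uses that a defined formula keeps its value on larger faces.

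Every model with a distinguished face arises in this way, up to the values of the $l_e$: pad each face with fresh vertices for its missing agents, and make the $l_e$ false exactly at the fresh vertices. Hence $\varphi$ is valid in all models iff $D\varphi\to T\varphi$ is valid in all pure models. The logic of pure models is $\mathsf{S5}+\mathbf L$ [GLR21], so (1) and Theorem 3.1 give decidability.

(3) Let $K_e(\varphi\to\psi)$ be defined and $K_e\psi$ false at a vertex $u$. Then $\psi$ is false at a maximal face $Y\ni u$. If $Y$ contains all agents, every formula is defined there. Otherwise $Y=\{u\}$ is the only face containing $u$, so $\varphi\to\psi$ is defined there. In both cases, $\varphi$ or $\varphi\to\psi$ is false at $Y$, and the instance of **K** is not false at $u$. The equality of the two logics follows from Theorems 3.1 and 3.2. ∎
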